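\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=0.9in]{geometry}
\usepackage{hyperref}

\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\Z{\mathbf{Z}}
\def\one{\mathbf{1}}
\def\cC{\mathcal{C}}
\def\cH{\mathcal{H}}
\def\cB{\mathcal{B}}
\def\cE{\mathcal{E}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\title{One-Sided Bipartite Experiments in Market Equilibrium:\\
A Sharp Threshold at Elasticity One Half}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a one-sided bipartite experiment, buyers are randomized and interfere with one another through the goods they share. Brennan, Mirrokni and Pouget-Abadie showed that the balanced clustering with the least worst-case bias minimizes a two-hop cut of the buyer--good graph, provided that interference stops after two hops. When prices clear the market, interference can travel arbitrarily far. We determine what the two-hop cut guarantees in that case, for Fisher markets with homothetic buyers, comparable budgets, bounded own-price elasticities, and elasticities of substitution at least $\sigma$. If $\sigma>1/2$, a clustering that cuts a fraction $h$ of the two-hop weight has worst-case bias of order $h$, so the two-hop design is minimax up to a constant in every such market. If $\sigma=1/2$, the sharp guarantee is of order $h\log(1/h)/\log\log(1/h)$. If $\sigma<1/2$, it is of order $h^{\theta(\sigma)}$ for an explicit exponent $\theta(\sigma)\in(1/2,1)$, and the two-hop design can be polynomially worse than another balanced clustering. The results concern exact equilibria and treatments of fixed size, and the constants do not depend on the size of the market.
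\end{abstract}

\section{Introduction}

Experiments on marketplaces suffer from interference because buyers compete. A treatment that raises one buyer's spending raises the prices of the goods she buys, and these prices are also paid by buyers in the control group. The standard remedy is to randomize clusters of buyers who buy the same goods.

Brennan, Mirrokni and Pouget-Abadie \cite{BMP} formalized this as a \emph{one-sided bipartite experiment}. In their model, a good receives the average treatment of its buyers, and a buyer is exposed to the average over her goods. The worst-case bias of the difference-in-means estimator is then proportional to a cut $\cH(\cC)$ of the two-hop graph on buyers. This objective can be computed from past transactions, with no demand estimation. Market clearing is their motivating example, but their theorems assume that a buyer is affected only by those with whom she shares a good. They examine departures from this assumption by simulation.

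Market clearing does not respect the assumption. A buyer who faces a higher price for one good changes her spending on her other goods. Their prices move in turn, and the disturbance is passed on to buyers further away. We therefore ask: \emph{what does the two-hop cut guarantee about the bias when outcomes are generated by a market equilibrium?}

The answer is governed by a lower bound $\sigma$ on the buyers' elasticities of substitution. For $\sigma>1/2$, which covers substitutes and moderate complements, the worst-case bias of every balanced clustering is within a constant factor of its normalized cut (Theorem~\ref{thm:main}). Minimizing $\cH$ is then nearly optimal, although the exposure model behind it is false. For $\sigma\le1/2$, a disturbance can grow in total size as it moves away from the cut. We find the exact order of the resulting bias, and we show that it can be incurred by the minimizer of $\cH$ in a market where another clustering avoids it (Theorem~\ref{thm:sharp}).

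\subsection{Related work}

Cluster randomization under network interference is studied in \cite{UKBK,EKU}, and for bipartite graphs in \cite{Rolnick,BMP}. Bounds on the bias in this literature usually start from an exposure model, or from an assumed rate at which interference decays with distance \cite{Leung}. Our assumptions are instead on the preferences of individual buyers, and the spread of interference is derived from them.

Munro, Wager and Xu \cite{MWX} analyze unit-level experiments with interference through the equilibrium prices of a fixed number of goods. Cluster designs for marketplaces have been evaluated by simulation \cite{JLLW} and in the field \cite{Holtz}. The closest theoretical result is that of Liao et al.\ \cite{Liao}, who split a first-price pacing market into submarkets and regard the shared items as a contamination of the supply. In a fixed market, the error in the pacing multipliers is of first order in the level of contamination as that level tends to zero, and they show how to remove the first-order term. Their utilities are linear, so neither model contains the other. We also treat the cut as a perturbation of supply, but our bounds are uniform over markets of all sizes. The fractional exponent appears only in such uniform bounds.

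The number $1/2$ is known from the study of price dynamics. Cheung, Cole and Rastogi \cite{CCR} prove that t\^atonnement converges quickly for complementary CES utilities with elasticity above $1/2$, where own-price effects dominate cross-price effects. The easy case of our Lemma~\ref{lem:shock} uses the same dominance. Laplacians of markets appear in \cite{RS}. At and below $1/2$ we use two classical ideas from analysis: an $L^p$ estimate for a symmetric Markov operator can be reduced to a two-point inequality \cite{LP}, and on trees the spectrum depends on $p$ \cite{FTP}. Our exponent is related to the constant $M_p$ from the theory of numerical indices \cite{MMP}. To our knowledge, neither the comparison of equilibrium bias with $\cH$ nor the sharp rates for $\sigma\le1/2$ have appeared before.

\section{Models and estimators}

There are $N$ buyers, who are the experimental units, and $M$ divisible goods in unit supply, which are the interference units. An assignment is a vector $\Z\in\{-1,1\}^N$. In superscripts we abbreviate control and treatment to $-$ and $+$.

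\subsection{The market model}

Let $x\in\R^M$ be the vector of log prices. Under assignment $z$, buyer $i$ has a budget $b_i^z>0$ and homothetic preferences. We describe the preferences by the \emph{log cost of living} $\pi_i^z(x)$, the logarithm of the least cost of one unit of utility. This function satisfies $\pi_i^z(x+t\one)=\pi_i^z(x)+t$, and the buyer spends the share $a_{is}^z=\partial\pi_i^z/\partial x_s$ of her budget on good $s$. We assume that $\pi_i^z$ is twice continuously differentiable, that $a_{is}^z$ is positive for $s$ in a set $S_i$ and zero otherwise, and that every good belongs to some $S_i$.

For distinct $s,s'\in S_i$, the Allen--Uzawa elasticity of substitution $\sigma_{iss'}=\sigma_{is's}$ is defined by
\[
\partial a_{is}/\partial x_{s'}=(\sigma_{iss'}-1)\,a_{is}a_{is'},
\]
where we have suppressed $z$ and $x$. We fix $\sigma\in(0,1]$ and $\Lambda\ge1$, and assume that at all prices and under both assignments
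\begin{equation}\label{eq:elastic}
\sigma_{iss'}\ge\sigma,\qquad\qquad \sum_{s'\ne s}a_{is'}\sigma_{iss'}\le\Lambda .
\end{equation}
The sum is the magnitude of the compensated own-price elasticity. A buyer with constant elasticity of substitution (CES) satisfies \eqref{eq:elastic} whenever her elasticity lies in $[\sigma,\Lambda]$. Buyers need not have the same preferences.

The \emph{equilibrium} $x(\Z)$ is the solution of
\[
e^{x_s}=\sum_i b_i^{Z_i}a_{is}^{Z_i}(x)\qquad\text{for all }s\in[M].
\]
It exists and is unique by Lemma~\ref{lem:jac}. Write $x^\pm=x(\pm\one)$, and let $w^\pm_{is}=b_i^\pm a_{is}^\pm(x^\pm)$ be the spending under global treatment and global control. The experimenter knows the historical spending graph $w_{is}:=w_{is}^-$. We put $w_i=\sum_sw_{is}=b_i^-$, $w_s=\sum_iw_{is}=e^{x_s^-}$ and $W=\sum_iw_i$. Except in Proposition~\ref{prop:budgets}, we assume that $1\le w_i\le\kappa$ for all $i$.

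\begin{definition}[Size of a treatment]
Let $\delta\in(0,1]$. A treatment $(b_i^+,\pi_i^+)_{i\in[N]}$ has size $\delta$ if $e^{-\delta}w_{is}\le w_{is}^+\le e^{\delta}w_{is}$ for all $i$ and $s$.
\end{definition}

A treatment may change both budgets and tastes, in a different way for each buyer. The condition restricts only the effect of a full launch, and nothing is assumed about prices during the experiment. A basic example is the \emph{budget treatment}, which multiplies budgets by $e^\delta$ and leaves preferences unchanged. It has $x^+=x^-+\delta\one$ and $w^+=e^\delta w$.

\subsection{The potential outcome model}

A buyer's outcome depends on her assignment and her cost of living:
\begin{equation}\label{eq:outcome}
Y_i(\Z)=g_i\big(Z_i,\ \pi_i^{Z_i}(x(\Z))\big),\qquad g_i(z,\cdot)\text{ is $L$-Lipschitz}.
\end{equation}
The functions $g_i$ are fixed and unknown. Log utility, $\log b_i^z-\pi_i^z$, is an example with $L=1$.

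This is the Lipschitz model of \cite{BMP}, with the cost of living in place of their exposure
\[
e_i=\sum_jQ_{ij}Z_j,\qquad Q_{ij}=\sum_s\frac{w_{is}}{w_i}\frac{w_{js}}{w_s}.
\]
The two agree to first order for Cobb--Douglas buyers, whose shares do not react to prices. In that case the budget treatment gives $\pi_i(x(\Z))-\pi_i(x^-)=\frac\delta2(1+e_i)+O(\delta^2)$. For other preferences, $Y_i$ generally depends on the assignment of the whole connected component of $i$.

\subsection{Estimators}

Let $K$ be even, and let $\cC$ be a \emph{balanced clustering}, that is, a partition of the buyers into $K$ clusters of equal size. The design treats $K/2$ clusters chosen uniformly at random. The estimand and the difference-in-means estimator are
\[
\tau=\frac1N\sum_i\big(Y_i(\one)-Y_i(-\one)\big),\qquad \widehat\tau=\frac2N\sum_iZ_iY_i(\Z).
\]
For a given control market and given $\delta$, the \emph{worst-case bias} of $\cC$ is
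\[
\cB(\cC)=\sup\frac{|\E[\widehat\tau]-\tau|}{L\delta},
\]
where the supremum is over treatments of size $\delta$ satisfying \eqref{eq:elastic} and outcomes satisfying \eqref{eq:outcome}.

\section{Experimental design}

Let $\cC(i)$ be the cluster of buyer $i$. The objective of \cite{BMP} and its normalized version are
\[
\cH(\cC)=\sum_i\sum_{j\notin\cC(i)}Q_{ij},\qquad h(\cC)=\cH(\cC)/N\in[0,1].
\]
In this section we compare $h(\cC)$ with $\cB(\cC)$. Proofs are given in Appendix~\ref{app:proofs}.

\subsection{The two-hop cut controls the equilibrium bias}

For $\sigma<1$ and $0<\rho<1$, put
\[
r=\sqrt{\frac{\sigma}{1-\sigma}},\qquad q(\rho)=\frac{1-r\rho}{\rho(r+\rho)}.
\]
For $\sigma<1/2$, that is, for $r<1$, define the exponent $\theta=\theta(\sigma)$ by
\begin{equation}\label{eq:theta}
\frac1{\theta}=\max_{0<\rho<1}\ \frac{\log q(\rho)}{\log(1/\rho)} .
\end{equation}
The ratio is always less than $2$. It tends to $1$ from above as $\rho\to0$, and to $-\infty$ as $\rho\to1$. Hence the maximum is attained and $1/2<\theta<1$. Finally, let $\omega_\sigma(0)=0$, and for $0<h\le1$ let
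\[
\omega_\sigma(h)=
\begin{cases}
h&\text{if }\sigma>1/2,\\
h\,\ell/\log\ell,\quad\text{where }\ell=e+\log(1/h),&\text{if }\sigma=1/2,\\
h^{\theta(\sigma)}&\text{if }\sigma<1/2.
\end{cases}
\]

\begin{theorem}\label{thm:main}
There are constants $c,C>0$, depending only on $\sigma$, $\Lambda$ and $\kappa$, such that for every market, every $\delta\in(0,1]$ and every balanced clustering $\cC$,
\[
c\,h(\cC)\ \le\ \cB(\cC)\ \le\ C\,\omega_\sigma\big(h(\cC)\big).
\]
\end{theorem}

The exponent tends to $1$ as $\sigma\to1/2$, and to $1/2$ in the limit $\sigma\to0$ of perfect complements. For $\sigma=0.4$, $0.3$, $0.2$ and $0.1$ it is approximately $0.96$, $0.90$, $0.83$ and $0.74$.

\textbf{An economic interpretation of $\theta$.}
Suppose that goods are complements and one of them becomes more expensive. Its buyers spend more on it and withdraw money from their other goods. Those goods become cheaper, which releases money for the next group of buyers, who bid up the goods after that. The result is a wave of price changes with alternating signs. If spending grows by the factor $q(\rho)$ at each hop, the wave shrinks by the factor $\rho$ at each hop, to first order. After $n$ hops the source is a fraction $h\approx q(\rho)^{-n}$ of the market, and a typical buyer feels a change of size $\rho^n$. Equation~\eqref{eq:theta} selects the worst rate of growth. The total size of the wave increases when $\rho\,q(\rho)>1$, and this is possible exactly when $\sigma<1/2$. The alternating signs do not protect the experimenter because, as in \cite{BMP}, buyers may differ in their sensitivity to interference.

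\textbf{An analytic interpretation of $\theta$.}
For CES buyers, the linearized equilibrium equations on buyers and goods together take the form $r$ times the identity plus a skew-symmetric operator. The skew part vanishes in an $L^2$ estimate. In an $L^p$ estimate it costs at most $M_p=\max_{0\le\rho\le1}|\rho^{p-1}-\rho|/(1+\rho^p)$, the numerical radius of a quarter turn of the real plane $\ell_p^2$ \cite{MMP}. Equation~\eqref{eq:theta} says that $M_{1/\theta}=r$. At $p=1/\theta$ this estimate degenerates, and we reach the endpoint by using a truncated power as the test function.

\subsection{Minimizing $\cH$ is nearly minimax above elasticity one half}

Balanced partitioning can usually be solved only approximately, so we allow an approximation factor.

\begin{corollary}\label{cor:opt}
Fix $K$, let $\cB^*=\min_\cC\cB(\cC)$, and suppose that $\cH(\widehat\cC)\le\gamma\min_\cC\cH(\cC)$ with $\gamma\ge1$. Then
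\[
\cB(\widehat\cC)\le C\gamma\,\omega_\sigma\big(\min\{1,\cB^*\}\big),
\]
where $C$ depends only on $\sigma$, $\Lambda$ and $\kappa$. In particular, $\cB(\widehat\cC)\le C\gamma\,\cB^*$ if $\sigma>1/2$.
\end{corollary}

The clustering that attains $\cB^*$ may depend on every buyer's demand function under control, while $\widehat\cC$ depends only on past spending. For $\sigma>1/2$, knowing the demand functions can therefore reduce the worst-case bias by at most a constant factor. We have not optimized this constant, and its dependence on $\Lambda$ excludes perfect substitutes.

\section{Robustness}

We now examine the roles of three conditions: the bound $\sigma>1/2$, the comparability of budgets, and the fixed supply.

\subsection{Strong complements}

For $\sigma\le1/2$, the upper bounds of Theorem~\ref{thm:main} and Corollary~\ref{cor:opt} are attained in the same market.

\begin{theorem}\label{thm:sharp}
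Let $0<\sigma\le1/2$. There is $c=c(\sigma)>0$ such that for every even $K$ and every $\delta\in(0,1]$ there are markets with arbitrarily large $N$, with budgets in $[1,2]$ and CES buyers of elasticity $\sigma$, in which the following hold.
\begin{enumerate}
\item Every balanced clustering $\widehat\cC$ that minimizes $\cH$ has $h(\widehat\cC)\le K/N$ and $\cB(\widehat\cC)\ge c\,\omega_\sigma(K/N)$. The lower bound holds already for the budget treatment.
\item Another balanced clustering $\cC^\circ$ has $\cB(\cC^\circ)\le2K/N$.
\end{enumerate}
\end{theorem}

The two-hop design is thus minimax up to a constant factor, uniformly over markets, if and only if $\sigma>1/2$. At the threshold it can lose a factor of order $\log(N/K)/\log\log(N/K)$. Below the threshold it can lose a factor of order $(N/K)^{1-\theta}$. In the construction, the cheapest cut lies at the narrow end of a widening chain of buyers and goods, where it starts the wave described above.

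\subsection{Unequal budgets}

The objective $\cH$ counts all buyers equally, but their effect on prices is proportional to their budgets. Define the budget-weighted quantities
\[
\tau_w=\frac1W\sum_iw_i\big(Y_i(\one)-Y_i(-\one)\big),\qquad
\widehat\tau_w=\frac2W\sum_iw_iZ_iY_i,\qquad
h_w(\cC)=\frac1W\sum_iw_i\sum_{j\notin\cC(i)}Q_{ij}.
\]
Up to scaling, $h_w$ is the objective with unnormalized exposures discussed in \cite[Appendix A]{BMP}; see also \cite{Rolnick}.

\begin{proposition}\label{prop:budgets}
Allow arbitrary positive budgets.
\begin{enumerate}
\item Theorem~\ref{thm:main} holds for $\tau_w,\widehat\tau_w,h_w$ in place of $\tau,\widehat\tau,h$, with constants that depend only on $\sigma$ and $\Lambda$.
\item For every $\sigma\in(0,1)$ and $\delta\in(0,1]$, there is a sequence of CES markets of elasticity $\sigma$, with balanced clusterings, such that $h\to0$ while the unweighted bias $\cB$ stays bounded away from zero.
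\end{enumerate}
\end{proposition}

\subsection{Elastic supply}

Suppose that the supply of a good at log price $x_s$ is $e^{\beta x_s}$, with $\beta\ge0$. The substitution $x'=(1+\beta)x$, $\pi'(x')=(1+\beta)\pi(x)$ gives a market with unit supplies and the same spending. Its elasticities of substitution are $(\sigma_{iss'}+\beta)/(1+\beta)$, and CES buyers remain CES buyers. Theorems~\ref{thm:main} and~\ref{thm:sharp} therefore carry over, with $\sigma$ replaced by $(\sigma+\beta)/(1+\beta)$ in the rates and with constants that also depend on $\beta$. The condition for the two-hop design to be nearly minimax becomes $2\sigma+\beta>1$.

\appendix
\section{Proofs}\label{app:proofs}

The upper bound has three steps. We first bound the linear response of prices to an imbalance of small total size. We then glue the two global equilibria into a price vector whose imbalance is controlled by the cut. Finally, we remove the imbalance continuously and integrate the linear bound.

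In Sections~\ref{app:useful} and~\ref{app:fixed}, the constants $c,C>0$ depend only on $\sigma$ and $\Lambda$. They may change from line to line. The function $\omega=\omega_\sigma$ is nondecreasing, satisfies $\omega(h)\ge h$, and has $\omega(h)/h$ nonincreasing. In particular,
\begin{equation}\label{eq:quasi}
\omega(\nu)\le(1+\nu/h)\,\omega(h)\qquad\text{for }\nu\in[0,1],\ h\in(0,1].
\end{equation}

\subsection{Useful lemmas}\label{app:useful}

In this section, fix any positive budgets $b_i$ and any preferences satisfying \eqref{eq:elastic}. Let $D_u$ denote the derivative with respect to $x$ in the direction $u$. Shares do not change when a constant is added to $x$, so for $s\in S_i$,
\begin{equation}\label{eq:dshare}
D_u\log a_{is}=\sum_{s'\ne s}(\sigma_{iss'}-1)\,a_{is'}(u_{s'}-u_s).
\end{equation}

\begin{lemma}[Response of shares]\label{lem:share}
Regard $a_i$ as a probability measure on $S_i$. For $1\le p\le\infty$ and $t\in\R$,
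\[
\|D_u\log a_i\|_{L^p(a_i)}\le2(\Lambda+1)\,\|u-t\one\|_{L^p(a_i)} .
\]
\end{lemma}
\begin{proof}
The kernel $|\sigma_{iss'}-1|\,a_{is'}$, taken to be zero on the diagonal, has row sums at most $\Lambda+1$ and is reversible with respect to $a_i$. By Jensen's inequality, its norm on $L^p(a_i)$ is at most $\Lambda+1$. Now use $|u_{s'}-u_s|\le|u_{s'}-t|+|u_s-t|$ in \eqref{eq:dshare}.
\end{proof}

At log prices $x$, let $v_{is}=b_ia_{is}(x)$ be the current spending, and let $v_s=\sum_iv_{is}$. The \emph{imbalance} is
\[
F_s(x)=x_s-\log v_s(x),
\]
so that equilibria are the zeros of $F$. Inner products and norms are taken with weights $v_s$ on goods and $b_i$ on buyers. The averaging operators
\[
(Bu)_i=\sum_sa_{is}u_s,\qquad (Ay)_s=\frac1{v_s}\sum_iv_{is}y_i
\]
are adjoint to each other and are contractions in every $L^p$ norm. Define
\[
\cE(u,u')=\frac12\sum_i\sum_{s\ne s'}b_i\,\sigma_{iss'}\,a_{is}a_{is'}(u_s-u_{s'})(u'_s-u'_{s'}).
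\]
Replacing every $\sigma_{iss'}$ by $1$ gives the form $\cE_1(u,u')=\langle u,u'\rangle-\langle Bu,Bu'\rangle$.

\begin{lemma}[The Jacobian]\label{lem:jac}
The Jacobian $T$ of $F$ satisfies $\langle Tu,u'\rangle=\langle Bu,Bu'\rangle+\cE(u,u')$. For every nondecreasing $\psi:\R\to\R$, applied coordinatewise,
\begin{equation}\label{eq:mono}
\langle Tu,\psi(u)\rangle\ge\sigma\langle u,\psi(u)\rangle+(1-\sigma)\langle Bu,B\psi(u)\rangle .
\end{equation}
The operator $T$ is self-adjoint, $T\one=\one$, and $\|T^{-1}f\|_2\le\|f\|_2/\sigma$. The map $F$ is a $C^1$ diffeomorphism of $\R^M$.
\end{lemma}
\begin{proof}
By \eqref{eq:dshare},
\[
(Tu)_s=u_s-\frac1{v_s}\sum_iv_{is}D_u\log a_{is}
=(ABu)_s+\frac1{v_s}\sum_i\sum_{s'\ne s}b_i\sigma_{iss'}a_{is}a_{is'}(u_s-u_{s'}).
\]
This gives the bilinear form, self-adjointness and $T\one=\one$. When $\psi$ is nondecreasing, every term of $\cE(u,\psi(u))$ is nonnegative. Hence $\cE(u,\psi(u))\ge\sigma\cE_1(u,\psi(u))$, which is \eqref{eq:mono}. Taking $\psi(u)=u$ shows that all eigenvalues of $T$ are at least $\sigma$.

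In particular $\det T\ge\sigma^M$. The entries of $T$ are bounded uniformly in $x$ by Lemma~\ref{lem:share}, so the same is true of $T^{-1}$. Hadamard's global inverse function theorem states that a $C^1$ map $\R^M\to\R^M$ whose Jacobian has a uniformly bounded inverse is a diffeomorphism. It gives the last claim.
\end{proof}

The next lemma is the source of the three rates.

\begin{lemma}[Propagation of an imbalance]\label{lem:shock}
Let $\bar b=\sum_ib_i$, $D>0$ and $h\in[0,1]$. If $Tu=f$, where $\|f\|_\infty\le D$ and $\|f\|_1\le D\bar b\,h$, then $\|u\|_1\le CD\bar b\,\omega_\sigma(h)$.
\end{lemma}
\begin{proof}
By scaling $f$ and the weights, assume that $D=\bar b=1$. We may also assume $h>0$.

\emph{The case $\sigma>1/2$.} Taking $\psi=\operatorname{sign}$ in \eqref{eq:mono} gives $h\ge\sigma\|u\|_1-(1-\sigma)\|Bu\|_1\ge(2\sigma-1)\|u\|_1$.

\emph{Reduction to two points.} Let $\sigma\le1/2$, let $\psi$ be odd and nondecreasing, and put $y=Bu/r$. Dividing \eqref{eq:mono} by $\sqrt{\sigma(1-\sigma)}$ gives
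\[
\sum_{i,s}v_{is}\big[r\,u_s\psi(u_s)+y_i\psi(u_s)\big]\le C\langle|f|,\psi(|u|)\rangle .
\]
By the definition of $y$, we also have $\sum_{i,s}v_{is}[r\,y_i\psi(y_i)-u_s\psi(y_i)]=0$. Adding the two relations and using that $\psi$ is odd,
\begin{equation}\label{eq:twopoint}
\sum_{i,s}v_{is}\,\Phi(|u_s|,|y_i|)\le C\langle|f|,\psi(|u|)\rangle,
\end{equation}
where
\[
\Phi(\xi,\xi')=r\big(\xi\psi(\xi)+\xi'\psi(\xi')\big)-\big|\xi\psi(\xi')-\xi'\psi(\xi)\big| .
\]
The function $\Phi$ is symmetric. To bound it from below we may therefore take $\xi'=\rho\xi$ with $0\le\rho\le1$.

\emph{The case $\sigma=1/2$.} Here $r=1$. Let $\ell=e+\log(1/h)$, $\alpha=1/\ell$, and $\psi(\xi)=\xi^\alpha$ for $\xi\ge0$. Then
\[
\Phi(\xi,\rho\xi)\ge\xi^{1+\alpha}(1-\rho^\alpha+\rho)\ge\tfrac14\alpha\log(1/\alpha)\,\xi^{1+\alpha}.
\]
Indeed, if $\rho\ge\sqrt\alpha$ then $\rho\ge\alpha\log(1/\alpha)$, and otherwise $1-\rho^\alpha\ge1-e^{-\frac12\alpha\log(1/\alpha)}\ge\frac14\alpha\log(1/\alpha)$. By \eqref{eq:twopoint} and H\"older's inequality,
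\[
\frac{\log\ell}{\ell}\,\|u\|_{1+\alpha}^{1+\alpha}\le C\|f\|_{1+\alpha}\|u\|_{1+\alpha}^{\alpha}.
\]
Since $\|u\|_1\le\|u\|_{1+\alpha}$ and $\|f\|_{1+\alpha}\le h^{1/(1+\alpha)}\le h^{1-\alpha}\le eh$, the claim follows.

\emph{The case $\sigma<1/2$.} Let $\alpha=1/\theta-1\in(0,1)$, and let $\psi(\xi)=\max\{\xi^\alpha-1,0\}$ for $\xi\ge0$. We claim that
\begin{equation}\label{eq:linear}
\Phi(\xi,\xi')\ge c\max\{\xi,\xi'\}-C .
\end{equation}
Since $\Phi$ is continuous, it suffices to prove that $\Phi(\xi,\rho\xi)\ge c\xi$ for large $\xi$, uniformly in $\rho\in[0,1]$. If $\rho\xi<1$, then $\Phi(\xi,\rho\xi)\ge(\xi^\alpha-1)(r\xi-1)$, which is enough. Suppose that $\rho\xi\ge1$, and put
\[
G(\rho)=r(1+\rho^{1+\alpha})-\rho^\alpha+\rho,\qquad G_0(\rho)=1-\rho-r(1+\rho).
\]
Expanding $\Phi$ for the two possible signs in the absolute value gives
\[
\Phi(\xi,\rho\xi)\ge\xi\,\min\big\{\xi^\alpha G(\rho)+G_0(\rho),\ \ r\xi^\alpha-2\big\}.
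\]
By \eqref{eq:theta} we have $q(\rho)\le\rho^{-1-\alpha}$, which rearranges to $G(\rho)\ge0$. Moreover,
\[
(1+\rho^{1+\alpha})\,G_0(\rho)+(1+\rho)\,G(\rho)=(1+\rho^2)(1-\rho^\alpha).
\]
Since $G(1)=2r>0$, this identity shows that $G_0>0$ at every zero of $G$. By compactness, $G_0\ge c$ on a neighborhood of these zeros, and $G$ is bounded away from zero outside it. Thus $\xi^\alpha G+G_0\ge c$ on $[0,1]$ for all large $\xi$, and \eqref{eq:linear} follows.

Now apply \eqref{eq:twopoint} and \eqref{eq:linear} to the pair $u/h^\theta$, $f/h^\theta$. Since $\theta(1+\alpha)=1$, we obtain
\[
c\,h^{-\theta}\|u\|_1-C\le Ch^{-1}\langle|f|,|u|^\alpha\rangle .
\]
Finally, $\langle|f|,|u|^\alpha\rangle\le\langle|f|,\one+|u|\rangle\le\|f\|_1+\|f\|_2^2/\sigma\le Ch$. Hence $\|u\|_1\le Ch^\theta$.
\end{proof}

\subsection{Bounds for a fixed assignment}\label{app:fixed}

Fix $\Z$, and let $\chi_i=(1+Z_i)/2$ be the indicator of treatment. The two-hop weight between the arms is
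\[
\Gamma(\Z)=\sum_{i,j}\chi_i(1-\chi_j)\,w_iQ_{ij}
=\sum_s\frac{\big(\sum_i\chi_iw_{is}\big)\big(\sum_j(1-\chi_j)w_{js}\big)}{w_s}\ \le\ W.
\]
Let $\Delta_i=\pi_i^{Z_i}(x(\Z))-\pi_i^{Z_i}(x^{Z_i})$ be the error in the cost of living of buyer $i$ that is caused by interference.

\begin{lemma}[Upper bound]\label{lem:upper}
For every treatment of size $\delta$, we have $\sum_iw_i|\Delta_i|\le C\delta W\,\omega\big(\Gamma(\Z)/W\big)$.
\end{lemma}
\begin{proof}
We use the notation of Section~\ref{app:useful} for the budgets and preferences assigned by $\Z$. Summing the size condition over goods and over buyers gives $e^{-1}w_i\le b_i\le ew_i$ and $\|x^+-x^-\|_\infty\le\delta$.

\emph{Gluing.} Let $z_s$ be an arm that accounts for at least half of the historical spending $w_s$, and put $\tilde x_s=x_s^{z_s}$. Let $I_{is}$ be the indicator that $Z_i\ne z_s$. The second expression for $\Gamma$ shows that
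\[
\sum_{i,s}w_{is}I_{is}\le2\Gamma(\Z).
\]
Fix a buyer $i$, and move along the segment from $x^{Z_i}$ to $\tilde x$. Its direction $u$ satisfies $|u_s|\le\delta I_{is}$. Her spending on $s$ starts at $w_{is}^{Z_i}$, and by Lemma~\ref{lem:share} with $p=\infty$ it stays within a factor $e^{C\delta}$ of $w_{is}$. Integrating $D_u\pi_i=\sum_sa_{is}u_s$, and Lemma~\ref{lem:share} with $p=1$, along the segment gives
\begin{equation}\label{eq:glue}
w_i\big|\pi_i(\tilde x)-\pi_i(x^{Z_i})\big|+\sum_s\big|v_{is}(\tilde x)-w_{is}^{Z_i}\big|\le C\delta\sum_sw_{is}I_{is}.
\end{equation}
We also have $|w_{is}^{Z_i}-w_{is}^{z_s}|\le C\delta w_{is}I_{is}$. The imbalance $f=F(\tilde x)$ is given by $f_s=\log\big(\sum_iw_{is}^{z_s}/v_s(\tilde x)\big)$. It follows that
\[
\|f\|_\infty\le C\delta,\qquad
\sum_sv_s(\tilde x)|f_s|\le C\sum_{i,s}\big|v_{is}(\tilde x)-w_{is}^{z_s}\big|\le C\delta\,\Gamma(\Z).
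\]

\emph{Removing the imbalance.} For $0\le t\le1$, let $x(t)=F^{-1}((1-t)f)$. This path runs from $\tilde x$ to $x(\Z)$, and its velocity satisfies $T\dot x=-f$. The weights in our norms vary along the path, with $\log v_s=x_s(t)-(1-t)f_s$. By Lemma~\ref{lem:jac},
\[
\frac{d}{dt}\|f\|_1=\langle|f|,\dot x+f\rangle\le(1+1/\sigma)\|f\|_2^2\le C\|f\|_1 .
\]
Hence $\|f\|_1\le C\delta\,\Gamma(\Z)$ for all $t$. Apply Lemma~\ref{lem:shock} with $h=\Gamma(\Z)/W$ and with $D$ a large enough constant multiple of $\delta$. It gives
\[
\sum_ib_i\Big|\frac d{dt}\pi_i(x(t))\Big|=\|B\dot x\|_1\le\|\dot x\|_1\le C\delta W\,\omega\big(\Gamma(\Z)/W\big).
\]
Integrate over $t$, add the bound \eqref{eq:glue} summed over $i$, and use $\omega(h)\ge h$.
\end{proof}

\begin{lemma}[Lower bound]\label{lem:lower}
For the budget treatment, $\sum_{i:\,Z_i=-1}w_i\Delta_i\ge c\delta\,\Gamma(\Z)$.
\end{lemma}
\begin{proof}
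For $0\le t\le\delta$, let $x(t)$ be the equilibrium with budgets $b_i=w_ie^{t\chi_i}$. This path runs from $x^-$ to $x(\Z)$. By the implicit function theorem it is $C^1$, and $u=\dot x$ solves $Tu=A\chi$. At each time consider the two quadratic functions
\[
J(u')=\|\chi-Bu'\|_2^2+\cE(u',u'),\qquad
J_1(u')=\|\chi-Bu'\|_2^2+\cE_1(u',u')=\sum_{i,s}v_{is}(\chi_i-u'_s)^2 .
\]
By \eqref{eq:elastic} and the inequality $(u'_s-u'_{s'})^2\le2(\chi_i-u'_s)^2+2(\chi_i-u'_{s'})^2$, we have $\sigma J_1\le J\le(1+2\Lambda)J_1$.

Since $J(u')=\|\chi\|_2^2-2\langle A\chi,u'\rangle+\langle Tu',u'\rangle$, the minimizer of $J$ is $u$, and $J(u)=\|\chi\|_2^2-\langle\chi,Bu\rangle$. Also $\langle\one,Bu\rangle=\langle T\one,u\rangle=\langle\one,A\chi\rangle=\|\chi\|_2^2$. Therefore
\begin{equation}\label{eq:rate}
\frac d{dt}\sum_{i:\,Z_i=-1}w_i\pi_i(x(t))=\langle\one-\chi,Bu\rangle=J(u).
\end{equation}
The minimizer of $J_1$ is $A\chi$. Call the minimum value $\Gamma_t$, and note that $\Gamma_0=\Gamma(\Z)$. The comparison of $J$ with $J_1$ gives $J(u)\ge\sigma\Gamma_t$ and $J_1(u)\le C\Gamma_t$.

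It remains to show that $\Gamma_t$ stays comparable to $\Gamma_0$. Because $A\chi$ minimizes $J_1$, only the change in the weights contributes to the derivative:
\[
\dot\Gamma_t=\sum_{i,s}v_{is}\,(\chi_i+D_u\log a_{is})\,\big(\chi_i-(A\chi)_s\big)^2 .
\]
Lemma~\ref{lem:share} with $p=2$, centered at $\chi_i$, gives $\sum_{i,s}v_{is}(D_u\log a_{is})^2\le CJ_1(u)\le C\Gamma_t$. Since $|\chi_i-(A\chi)_s|\le1$, the Cauchy--Schwarz inequality yields $|\dot\Gamma_t|\le C\Gamma_t$. Thus $\Gamma_t\ge c\,\Gamma(\Z)$ on $[0,\delta]$, and integrating \eqref{eq:rate} proves the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:opt}}\label{app:main}

Each buyer is treated with probability $1/2$. As in the unit-level decomposition of \cite{BMP}, this gives
\begin{equation}\label{eq:bias}
\E[\widehat\tau]-\tau=\frac2N\,\E\sum_iZ_i\big(Y_i(\Z)-Y_i(Z_i\one)\big).
\end{equation}
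If $j\notin\cC(i)$, then $\E[\chi_i(1-\chi_j)]=K/(4(K-1))\in[1/4,1/2]$. Otherwise this expectation is zero. Hence
\begin{equation}\label{eq:cut}
\tfrac14h_w(\cC)\le\E\,\Gamma(\Z)/W\le\tfrac12h_w(\cC).
\end{equation}
Write $h=h(\cC)$. Since $1\le w_i\le\kappa$, we have $N\le W\le\kappa N$ and $h/\kappa\le h_w(\cC)\le\kappa h$.

By \eqref{eq:outcome}, \eqref{eq:bias} and Lemma~\ref{lem:upper},
\[
|\E[\widehat\tau]-\tau|\le\frac{2L}N\,\E\sum_iw_i|\Delta_i|\le CL\delta\,\E\,\omega\big(\Gamma(\Z)/W\big).
\]
If $h=0$, the right side is zero. Otherwise \eqref{eq:quasi} and \eqref{eq:cut} bound it by $CL\delta\,\omega(h)$.

For the lower bound, take the budget treatment with $g_i(1,\cdot)=0$ and $g_i(-1,\pi)=Lw_i\pi/\kappa$. Then \eqref{eq:bias}, Lemma~\ref{lem:lower} and \eqref{eq:cut} give $\tau-\E[\widehat\tau]\ge cL\delta h$. This proves the theorem.

Applying the lower bound to a clustering that attains $\cB^*$ shows that $h(\widehat\cC)\le C\gamma\min\{1,\cB^*\}$. The corollary follows from the upper bound and \eqref{eq:quasi}. \qed

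\subsection{Proof of Theorem~\ref{thm:sharp} (sharpness for strong complements)}

We first choose the equilibrium that is to occur during the experiment, and then solve for a spending graph that produces it exactly.

\emph{The equilibrium equations.} Given weights $w_{is}$ and $\sigma\in(0,1)$, give buyer $i$ the budget $w_i$ and the CES cost of living
\[
\pi_i(x)=\frac1{1-\sigma}\log\sum_s\frac{w_{is}}{w_i}X_s,\qquad X_s=(e^{x_s}/w_s)^{1-\sigma}.
\]
The control equilibrium has $X_s=1$, $\pi_i=0$ and spending $w_{is}$. Under the budget treatment, put $V_i=e^{\delta\chi_i-(1-\sigma)\pi_i}$. Buyer $i$ then spends $w_{is}V_iX_s$ on good $s$, and the price of that good is $w_sX_s^{1+r^2}$. Thus positive vectors $X$ and $V$ describe the equilibrium if and only if
\begin{equation}\label{eq:ces}
\sum_s\frac{w_{is}}{w_i}X_s=\frac{e^{\delta\chi_i}}{V_i}\quad\text{for all }i,\qquad\quad
\sum_i\frac{w_{is}}{w_s}V_i=X_s^{r^2}\quad\text{for all }s .
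\end{equation}

\emph{The chain.} Let $n\equiv3\pmod4$ be large. If $\sigma<1/2$, let $\rho$ attain the maximum in \eqref{eq:theta}. If $\sigma=1/2$, let $\rho=1/n$. Put $q=q(\rho)$, so that $q=\rho^{-1/\theta}$ in the first case and $q=n(n-1)/(n+1)$ in the second. In both cases $q-1$ and $1-\rho$ are bounded away from zero. Let $\varepsilon=\lambda\delta$, where $\lambda>0$ is small and will be fixed in terms of $\sigma$. Implied constants depend only on $\sigma$.

The chain has positions $1,\dots,n$. Each odd position holds one good. Each even position holds a layer of identical buyers, who buy the two adjacent goods. Let $\mu_k$ be the total historical spending between positions $k-1$ and $k$. At position $0$ there is a single \emph{source buyer} with budget $1$, whom we do not count as part of the chain. She spends $\mu_1$ on good $1$ and $1-\mu_1$ on a private good.

Suppose that the source is treated and the chain is in control. We want the value of $X$ or $V$ at position $k$ to be $1+\zeta_k$, where for $1\le k<n$,
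\[
\zeta_k=(-1)^{\lfloor k/2\rfloor}\,\varepsilon\rho^{k-1}\cdot
\begin{cases}1&k\text{ odd},\\ r&k\text{ even}.\end{cases}
\]
Put $\phi_k(\zeta)=(1+\zeta)^{r^2}-1$ for odd $k$, and $\phi_k(\zeta)=(1+\zeta)^{-1}-1$ for even $k$. Define $\zeta_n$ by $\phi_n(\zeta_n)=\zeta_{n-1}$, which is equation \eqref{eq:ces} at position $n$. At the positions $2\le k\le n-1$, equation \eqref{eq:ces} holds provided that
\begin{equation}\label{eq:ratio}
\frac{\mu_{k+1}}{\mu_k}=\frac{\zeta_{k-1}-\phi_k(\zeta_k)}{\phi_k(\zeta_k)-\zeta_{k+1}} .
\end{equation}
We set $\mu_2=1$ and use \eqref{eq:ratio} to define $\mu_3,\dots,\mu_n$.

By Taylor expansion, $\phi_k(\zeta_k)=r\rho\,\zeta_{k-1}(1+O(\lambda\rho^{k-1}))$ for $2\le k\le n-1$. For $k\le n-2$ we have $\zeta_{k+1}=-\rho^2\zeta_{k-1}$, so the ratio in \eqref{eq:ratio} is $q(1+O(\lambda\rho^{k-1}))$. This exceeds $1$ when $\lambda$ is small. For $k=n-1$ we have $\zeta_n=-(\rho/r)\,\zeta_{n-2}(1+O(\lambda))$, so the ratio is positive and of order $q$. The relative errors are summable, and therefore
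\[
\mu_k\asymp q^{k-2}\qquad\text{for }2\le k\le n .
\]
For large $n$, every layer has total budget $\mu_k+\mu_{k+1}\ge2$. We divide it equally among $\lfloor\mu_k+\mu_{k+1}\rfloor\asymp q^{k-1}$ buyers, whose budgets then lie in $[1,2]$. The chain has $m\asymp q^{n-2}$ buyers in total.

\emph{The source.} Let $V$ be the value at the source. The equation for her private good gives $X=V^{1/r^2}$, and her own equation becomes
\[
(1-\mu_1)V^{1/\sigma}+\mu_1(1+\varepsilon)V=e^\delta .
\]
For $\mu_1\in[0,1]$ this has a unique positive solution $V(\mu_1)$, which is continuous in $\mu_1$. Since $1+\varepsilon\le e^{\delta/2}$ and $\sigma\le1/2$, it satisfies $V(\mu_1)\ge e^{\sigma\delta}$. The remaining equation, at good $1$, is
\[
\mu_1\big[V(\mu_1)-1-\phi_1(\varepsilon)\big]=\phi_1(\varepsilon)-\zeta_2 .
\]
The right side lies in $(0,2\varepsilon]$, and for $\lambda<\sigma/4$ the bracket is at least $\sigma\delta/2$. By the intermediate value theorem there is a solution with $0<\mu_1\le4\lambda/\sigma<1$. All of the equations \eqref{eq:ces} now hold.

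\emph{The market.} Take $K/2$ disjoint copies of each of the following three components:
\begin{itemize}
\item a chain of $m$ buyers together with its source;
\item a \emph{block} of $m+1$ buyers who spend unit budgets on one common good;
\item a \emph{pair} of buyers who spend unit budgets on one common good.
\end{itemize}
The clusters have size $N/K=m+2$.

Let $\cC^\circ$ combine each chain and its source with one member of a pair, and each block with the other member. Only the pairs are split. Equilibrium is determined separately in each component, so $\Delta_i=0$ for every buyer outside the pairs. The price of the good of a pair is the sum of its two budgets, so its members have $|\Delta_i|\le\delta$ under every treatment of size $\delta$. There are $K$ such buyers, and \eqref{eq:bias} gives $\cB(\cC^\circ)\le2K/N$. This proves the second claim.

\emph{The minimizers of $\cH$.} Separating a source $o$ from her chain costs
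\[
\eta=\sum_{j\ne o}(Q_{oj}+Q_{jo})\le2\mu_1\le8\lambda/\sigma,
\]
where we used $Q_{jo}=Q_{oj}/w_j\le Q_{oj}$. For a buyer $i$ who is not a source, let $R_i$ be the sum of $Q_{ij}$ over all $j\ne i$ that are not sources. In blocks and pairs, $R_i\ge1/2$. A buyer in layer $k$ spends at least a constant fraction of her budget on good $k+1$. The source does not buy this good, and the buyer herself accounts for at most half of its revenue. Hence $R_i\ge c_0$ for some $c_0\in(0,1/2]$ that depends only on $\sigma$. We now fix $\lambda$ small enough that $\eta<c_0/2$.

Consider any balanced clustering. We charge a part of $\cH$ to each block. If the block is split, the cut entries in its rows sum to at least $1$, and we charge half of them. Otherwise its cluster contains exactly one other buyer $i$, who is separated from the rest of her component. If $i$ is a source, we charge her row and column, whose cut entries sum to $\eta$. If she is not, we charge half of the entries that make up $R_i$.

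No entry is charged more than its value. Every block is charged at least $\eta$, and strictly more unless it is intact and clustered with a source. Therefore $\cH\ge\eta K/2$, and equality requires that every source is cut from her chain and that nothing else is cut. Equality is attained by combining each block with a source and each chain with a pair. It follows that every minimizer $\widehat\cC$ has $h(\widehat\cC)=\eta K/(2N)\le K/N$, and that it places each chain in a single cluster that does not contain its source.

\emph{The bias of a minimizer.} Let $g_i(-1,\pi)=L\pi$ for buyers in the layers $k\equiv2\pmod4$, and let all other functions $g_i(z,\cdot)$ be zero. A chain contributes to \eqref{eq:bias} only when it is in control and its source is treated. This event has probability at least $1/4$. On it, a buyer in such a layer has $\zeta_k<0$ and
\[
\Delta_i=-\frac{\log(1+\zeta_k)}{1-\sigma}\ge r\lambda\delta\rho^{k-1}.
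\]
Summing over the $K/2$ chains gives
\[
\cB(\widehat\cC)\ge\frac cm\sum_{\substack{2\le k\le n-1\\ k\equiv2\ (\mathrm{mod}\ 4)}}(q\rho)^{k-1}.
\]
If $\sigma<1/2$, the term $k=n-1$ gives $\cB(\widehat\cC)\ge c\rho^{n-2}=c\,q^{-\theta(n-2)}\asymp m^{-\theta}$. If $\sigma=1/2$, then $q\rho=(n-1)/(n+1)$, so every term is at least $e^{-2}$ and $\cB(\widehat\cC)\ge cn/m$. In this case $\log m\asymp n\log n$, so $n\asymp\log m/\log\log m$. In both cases $\cB(\widehat\cC)\ge c\,\omega_\sigma(K/N)$. \qed

\subsection{Proof of Proposition~\ref{prop:budgets} (unequal budgets)}

The weighted form of \eqref{eq:bias} is
\[
\E[\widehat\tau_w]-\tau_w=\frac2W\,\E\sum_iw_iZ_i\big(Y_i(\Z)-Y_i(Z_i\one)\big).
\]
Lemmas~\ref{lem:upper} and~\ref{lem:lower} and equation \eqref{eq:cut} use no bound on the budgets. The argument of Section~\ref{app:main}, with $g_i(-1,\pi)=L\pi$ in the lower bound, therefore proves the first claim.

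For the second claim, take two clusters. Each has a local good, $n$ small buyers who spend $1$ each on it, and one large buyer. Each large buyer spends $n$ on her local good and $n$ on a good that she shares with the other large buyer. Then $\cH=1/2$, so $h\to0$ as $n\to\infty$.

Apply the budget treatment to one cluster. The equations \eqref{eq:ces} for the three goods and the four types of buyer do not depend on $n$. We claim that the local good of the control cluster has $X\ne1$. Suppose that $X=1$ there. The equations then give, in turn, $V=1$ for the small control buyers, $V=1$ for the large control buyer, $X=1$ for the shared good, and $V=1$ for the large treated buyer. Her equation forces $X=2e^\delta-1>1$ for her local good. The small treated buyers then have $V=e^\delta/(2e^\delta-1)<1$. The average of $V$ at that good is less than $1$, while $X^{r^2}>1$, a contradiction.

The small control buyers thus have a nonzero error $\Delta_i$ that does not depend on $n$. By symmetry, it also does not depend on which cluster is treated. Take $g_i(-1,\pi)=L\pi$ for the small buyers, and let all other functions $g_i(z,\cdot)$ be zero. By \eqref{eq:bias}, $\cB$ is bounded away from zero. \qed

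\end{document}
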